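\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathsf X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ESD}{\mathcal E_{\rm SD}}
\newcommand{\EB}{\mathcal E_{\rm Bayes}}

\title{The Exact Limit of Self-Distillation\\ in the Noisy Gaussian Mixture Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-distillation (SD) retrains a model on its own predictions and discards the observed labels. We determine how good the last student can be, for linear and logistic classifiers on a high-dimensional Gaussian mixture with label noise. The smallest error over all numbers of stages, ridge penalties and Lipschitz pseudo-label maps is given by an explicit recursion on $2\times2$ matrices. This error can be approached even when each student sees only its immediate teacher. For balanced classes, SD reaches the Bayes error if and only if it can reconstruct the noisy labels it discarded. This happens below a sharp threshold in the number of samples per dimension, which lies between $2$ and $9/(16\theta(1-\theta))$ at noise rate $\theta$. The transition is discontinuous: the optimal error jumps upward as data are added. We also show that hard labels cannot attain the optimum when there are fewer samples than dimensions, and that under class imbalance learning the bias is strictly worse than presetting it.
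\end{abstract}

\section{Introduction}

Knowledge distillation trains a student on the outputs of a teacher \cite{HVD}. In \emph{self-distillation} (SD) the two models share their architecture and training inputs \cite{Fur}, and the step can be repeated. After the first stage, no model sees the observed labels again. Students nevertheless improve on their teachers. The gain has been attributed to the \emph{dark knowledge} in soft labels \cite{HVD} and to the removal of label noise \cite{DS,Das}.

Takanami, Takahashi and Sakata \cite{TTS} asked how far this gain goes when SD is tuned optimally. For a Gaussian mixture with noisy labels, they derived the error after $t$ stages by the replica method and minimized it numerically over penalties and temperatures. They observed that soft labels have little advantage over hard ones, that repetition moves the student toward the optimal classifier, and that freezing the bias helps under imbalance. They ended by asking which pseudo-labels are best. A numerical search cannot tell where the improvement stops, or whether a better labeling rule would go further.

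We solve this optimization problem exactly, allowing any number of stages and any Lipschitz pseudo-label maps. The starting point is that the first teacher depends on the $M$ observed labels only through the $N$ numbers $\bm X^\top\bm y$ and their mean. Every later stage therefore faces \emph{two} hidden labels per sample, the true one and the observed one. The limit of SD is set by how well the two can be inferred together.

We prove the following.
\begin{enumerate}
\item The optimal error of SD is given by a closed recursion. It is the same for the squared and logistic losses. It is also the same whether a student consults all earlier models or only the last one (Section~\ref{sec:main}).
\item Soft labels can carry the entire state of an iterative inference algorithm from one generation to the next. For balanced classes and $M/N<1$, hard labels stay a fixed distance from the optimum (Section~\ref{sec:soft}).
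\item For balanced classes, SD is Bayes-optimal exactly when it can reconstruct the observed labels. There is a sharp threshold for this, and the optimal error is discontinuous at it (Section~\ref{sec:phase}).
\item For every imbalanced mixture, the optimum with a preset bias is strictly better than the optimum with a learned bias (Section~\ref{sec:bias}).
\end{enumerate}
The proofs are in the appendices. They do not use the replica method.

\section{Related Work}

\textbf{Optimal self-distillation.}
The closest optimality results keep the observed labels available at every stage. In linear regression, repeated SD then attains the best spectral shrinkage estimator \cite{PDO,LMS}. For Gaussian mixtures, Javanmard et al.~\cite{JDEM} find the optimal way to combine predictions with the observed labels inside an approximate message passing (AMP) iteration. We study the protocol of \cite{TTS}, in which the labels are discarded. Theorem~\ref{thm:phase} says exactly when this is free. Rigorous asymptotics for iterated risk minimization with a \emph{given} schedule appear in \cite{CCPV,CL}. Our concern is the infimum over schedules.

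\textbf{First-order methods and label reconstruction.}
Our lower bound follows the idea of Celentano, Montanari and Wu \cite{CMW,MW}, who bound all first-order methods by a Bayes-optimal AMP. Here the vector that starts the iteration is itself hidden, which leads to a different, matrix-valued recursion. Recovering binary variables from random linear measurements is the CDMA problem, where message passing has a discontinuous transition \cite{Tan,Kab}. The stationarity equation of a generalized linear model was used for data reconstruction in \cite{BCH}.

\textbf{Computing in low-order digits.}
Storing data in the digits of real numbers is an old idea \cite{SS}, also used to hide data in model weights \cite{SRS}. A student cannot set the digits of its predictions at will, because its $M$ predictions are controlled by $N$ weights. Appendix~\ref{app:one} overcomes this obstacle.

\section{Notations and Problem Setup}

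\subsection{Data}
The true labels $s_\mu\in\{\pm1\}$, $\mu\le M$, are independent with $\Pr[s_\mu=1]=\rho\in(0,1/2]$. The observed label $y_\mu$ is $s_\mu$ flipped independently with probability $\theta\in(0,1/2)$. The inputs are
\[
\bm x_\mu=s_\mu\bm v/\sqrt N+\sqrt\Delta\,\bm z_\mu ,
\]
where $\bm v,\bm z_1,\dots,\bm z_M$ are independent standard Gaussian vectors in $\R^N$. By rotation invariance, the limiting error of SD is the same for the fixed vector $\bm v=(1,\dots,1)^\top$ used in \cite{TTS}. The prior on $\bm v$ matters only for the Bayes error. We let $M/N\to\alpha\in(0,\infty)$ and put
\[
\gamma=1/\Delta,\qquad \tau=\alpha/\Delta,\qquad \kappa=1-2\theta .
\]
The matrix $\bm X$ has rows $\bm x_\mu^\top/\sqrt{\Delta N}$.

\subsection{Self-distillation with general pseudo-labels}
At stage $t=0,1,\dots$ the weights $\bm w^t$ minimize
\begin{equation}\label{eq:loss}
\sum_{\mu=1}^M\big[\Psi(u_\mu)-y^t_\mu u_\mu\big]+\frac{\lambda^t}2\|\bm w\|^2,\qquad \bm u=\bm X\bm w+B\bm 1,\quad \lambda^t>0 .
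\end{equation}
Here $\Psi(u)=u^2/2$ (\emph{linear SD}) or $\Psi(u)=\log\cosh u$ (\emph{logistic SD}), and we write $\psi=\Psi'$. Up to rescaling, these are the two losses of \cite{TTS}. We consider two conventions for the bias $B^t$. A \emph{learned} bias minimizes \eqref{eq:loss} jointly with $\bm w$. A \emph{preset} bias is a hyperparameter of the stage.

Let $\bm u^t$ be the fitted pre-activations. The labels are
\[
y^0_\mu=y_\mu,\qquad y^t_\mu=\varphi_t(u^0_\mu,\dots,u_\mu^{t-1})\quad(t\ge1),
\]
where $\varphi_t$ is any Lipschitz function, with values in $(-1,1)$ in the logistic case. A \emph{schedule} consists of a number of stages, the maps $\varphi_t$, the penalties and any preset biases, none of which depends on $N$. It is a \emph{one-teacher} schedule if each $\varphi_t$ depends only on $u^{t-1}_\mu$. The schedules of \cite{TTS} are the one-teacher schedules with $\varphi_t(u)=\psi(\beta^tu)$.

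\subsection{Optimal errors}
The last model classifies a new input by the sign of its pre-activation. We consider only schedules whose last weight vector satisfies $\lim\|\bm w\|^2/N>0$, so that the limiting classifier is defined. The probability of missing the true label then converges as $N\to\infty$ (Lemma~\ref{lem:erm}). We define four errors.
\begin{itemize}
\item $\ESD$ is the infimum of this limit over all schedules.
\item $\ESD^{\rm one}$ is the infimum over one-teacher schedules.
\item $\mathcal E_{\rm Hard}$ is the infimum when the last stage uses hard labels. As in \cite{TTS}, this means that the last map is $\tanh(\beta f)$ and that we take $\liminf_{\beta\to\infty}$ after $N\to\infty$. The Lipschitz function $f$ and the earlier stages are arbitrary.
\item $\EB$ is the limit of the smallest expected error among all classifiers, linear or not, built from $(\bm X,\bm y)$.
\end{itemize}
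With $H$ the standard Gaussian tail function, let
\[
\err(R)=\min_{b}\Big\{\rho H\Big(\sqrt{\tfrac{\gamma R}{1+R}}+b\Big)+(1-\rho)H\Big(\sqrt{\tfrac{\gamma R}{1+R}}-b\Big)\Big\}.
\]
This is the Bayes error of a scalar Gaussian channel, and it decreases strictly in $R>0$. It is the best error of a linear classifier whose weights have squared cosine $R/(1+R)$ with $\bm v$.

\section{Precise characterization of optimal self-distillation}\label{sec:main}

Let $(s,y)$ be the true and observed label of one sample. For a positive semidefinite $2\times2$ matrix $S$, consider the channel
\begin{equation}\label{eq:channel}
O=(O_s,O_y)^\top=S\,(s,y)^\top+\mathcal N(0,S),\qquad e(S)=\E\operatorname{Cov}\big((s,y)\mid O\big).
\end{equation}
The entries of $S$ and $e$ are indexed by $s$ and $y$. Put $\nu=1$ for a preset bias and $\nu=4\rho(1-\rho)$ for a learned bias. Starting from $S_0=0$, and writing $e=e(S_k)$, define
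\begin{equation}\label{eq:rec}
\zeta_k=\frac{e_{sy}}{e_{yy}},\qquad R_k=\tau\,(\nu-e_{ss}+\zeta_ke_{sy}),\qquad
S_{k+1}=\frac{\gamma}{1+R_k}\begin{pmatrix}R_k&\zeta_k\\ \zeta_k&-\zeta_k^2\end{pmatrix}+\frac1{\alpha e_{yy}}\begin{pmatrix}0&0\\0&1\end{pmatrix}.
\end{equation}

\begin{theorem}[\textbf{The optimal error of SD}]\label{thm:main}
The recursion \eqref{eq:rec} is well defined, and $R_k$ is nondecreasing with a limit $R_\infty\in(0,\tau]$. For all $\alpha,\Delta,\theta,\rho$, both losses and both bias conventions,
\[
\ESD=\ESD^{\rm one}=\err(R_\infty).
\]
\end{theorem}

Appendix~\ref{app:lower} proves the lower bound and Appendix~\ref{app:one} the upper bound. In particular, $\err(R_\infty)$ bounds from below the optimally tuned errors $\mathcal E^{*t}$ of \cite{TTS}, for every $t$. As a check, $\rho=1/2$ gives $R_0=\tau\kappa^2$, and $\err(R_0)$ is the error they find for the strongly regularized first teacher.

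The proof also says which labels are worth learning. Let $\hat s$ and $\hat y$ be the posterior means in the channel $S_k$. The effective label behind the best weights at step $k$ is
\[
\hat s+\zeta_k\,(y-\hat y),
\]
centered if the bias is learned. The term $\zeta_ky$ is supplied by the first teacher, so the students must contribute $\hat s-\zeta_k\hat y$. They should add their estimate of the true label and \emph{subtract} a multiple of their estimate of the noisy label. A learner that kept the labels could weight $y$ differently for each sample. SD must use the single weight $\zeta_k$, unless it can reconstruct $y$.

\section{What soft labels can carry}\label{sec:soft}

\textbf{One teacher is enough.}
The recursion \eqref{eq:rec} needs memory, while a one-teacher student receives a single number per sample. That number can serve as the memory. Consider the pseudo-label $u-\omega^{-1}\sin(\omega u)$, with $\omega$ large and a penalty of order $1/\omega$. The student barely differs from its teacher. However, the phase of its prediction modulo $2\pi/\omega$ becomes a noisy measurement of a quantity that we wish to store. Repeating this at finer and finer scales stores the quantity to any accuracy, without disturbing what was stored before. A later pseudo-label map reads it back.

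\textbf{Hard labels are not enough.}
No choice of hard labels can imitate the result, at least when there are fewer samples than dimensions.

\begin{theorem}[\textbf{Dark knowledge is necessary}]\label{thm:hard}
Let $\rho=1/2$ and $\alpha<1$. For both losses and both bias conventions,
\[
\mathcal E_{\rm Hard}>\ESD^{\rm one}=\EB .
\]
\end{theorem}

The proof is in Appendix~\ref{app:hard}. The optimal classifier gives more weight to the samples it is confident about. A student fitted to hard labels does the opposite.

\section{The limit of many stages and the Bayes error}\label{sec:phase}

Let $\mmse_\theta(\sigma)$ be the minimum mean squared error for a $\pm1$ variable that equals $-1$ with probability $\theta$, observed in Gaussian noise at signal-to-noise ratio $\sigma$. Put
\[
\Phi(R)=\tau\Big[1-\mmse_\theta\Big(\frac{\gamma R}{1+R}\Big)\Big].
\]
We say that SD \emph{reconstructs the labels} if, for every $\delta>0$, some schedule and some Lipschitz $\varphi$ satisfy $\lim M^{-1}\sum_\mu(\varphi(u^t_\mu)-y_\mu)^2<\delta$ in probability.

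\begin{theorem}[\textbf{Phase transition}]\label{thm:phase}
Let $\rho=1/2$.
\begin{enumerate}
\item[(a)] $\Phi$ has a unique fixed point $R_{\rm B}$, and $\EB=\err(R_{\rm B})$.
\item[(b)] The following are equivalent: $\ESD=\EB$; $e_{yy}(S_k)\to0$; SD reconstructs the labels.
\item[(c)] These conditions hold if and only if $\alpha<\alpha_c(\alpha/\Delta,\theta)$, for a function $\alpha_c$ with
\[
2\le\alpha_c(\tau,\theta)\le\frac{9}{16\,\theta(1-\theta)}\qquad\text{for all }\tau>0 .
\]
\item[(d)] For fixed $\Delta$ and $\theta$, there is an $\alpha_1$ in the same interval with $\ESD(\alpha_1)>\lim_{\alpha\uparrow\alpha_1}\ESD(\alpha)$.
\end{enumerate}
\end{theorem}

Part (a) is a formula of known type \cite{LM,LC}, which we derive from \cite{Mio} for completeness. The proofs are in Appendix~\ref{app:phase}.

Below the threshold, discarding the labels costs nothing, because the students can recover them from the teacher. Above it, the first teacher compresses too many labels into too few weights, and no schedule reaches the Bayes error. At the noise rate $\theta=0.4$ used in most experiments of \cite{TTS}, the threshold lies between $2$ and $2.35$ for every $\Delta$.

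The gap persists for large samples. There the error in excess of $H(\sqrt\gamma)$ is asymptotically proportional to $1/R$, so $R_\infty/R_{\rm B}$ is the sample efficiency of optimal SD.

\begin{proposition}\label{prop:large}
Let $\rho=1/2$ and $\bar e=\mmse_{1/2}(\gamma)$. As $\alpha\to\infty$ with $\Delta$ and $\theta$ fixed,
\[
\frac{R_\infty}{R_{\rm B}}\to\frac{1}{1-\mmse_\theta(\gamma)}\Big(1-\frac{\bar e\,(1-\kappa^2)}{1-\kappa^2+\kappa^2\bar e}\Big)<1 .
\]
\end{proposition}

The loss can be modest: the limit is about $0.95$ for $\Delta=1$ and $\theta=0.1$. This is consistent with the near-optimal performance seen numerically in \cite{TTS}.

\section{The cost of learning the bias}\label{sec:bias}

A learned bias makes every stage blind to translations of the inputs. The model then cannot use the mean of the inputs, which points along $\bm v$ when the classes are imbalanced. No schedule recovers this loss.

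\begin{theorem}[\textbf{Preset and learned bias}]\label{thm:bias}
We have $R_\infty^{\rm preset}\ge R_\infty^{\rm learned}+\tau(1-2\rho)^2$. In particular, $\ESD^{\rm preset}<\ESD^{\rm learned}$ whenever $\rho<1/2$.
\end{theorem}

The proof is at the end of Appendix~\ref{app:lower}. The theorem gives a reason for the bias-fixing heuristic of \cite{TTS} that does not depend on how the penalties are tuned.

\section{Conclusion}

We found the smallest error that self-distillation can reach on a noisy Gaussian mixture. For balanced classes it is the Bayes error when the discarded labels can be recovered from the teacher, and it is strictly larger otherwise. The two regimes are separated by a discontinuous transition.

\textbf{Limitations:}
Our one-teacher schedules use highly oscillatory maps, and we do not bound their length. We do not know whether tuning only temperatures and penalties can reach $\ESD$. The hard-label gap is proved only for $\alpha<1$, and the comparison with the Bayes error only for $\rho=1/2$. As in \cite{TTS}, the limit $N\to\infty$ is taken for a fixed schedule. The lower bound is not information-theoretic, since $\bm X$ and the exact value of $\bm X^\top\bm y$ determine $\bm y$ almost surely.

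\appendix

\section{The limit model}\label{app:limit}

We first write the limit $N\to\infty$ as a pair of operators between Hilbert spaces, in the spirit of the Fock-space model of Gaussian matrices \cite{VDN}. Nearly all later arguments take place in this model.

\subsection{Operators}
Let $\cG$ be a separable infinite-dimensional real Hilbert space with a unit vector $v$. Let $(Vw)_{w\in\cG}$ be a centered Gaussian process with $\E[Vw\,Vw']=\ip w{w'}$, independent of $(s,y)$. Let $\cH$ be the $L^2$ space of the $\sigma$-field generated by $s$, $y$ and this process. Then $V:\cG\to\cH$ is an isometry. Fix any isometry $U:\cH\to v^\perp\subset\cG$ and define
\begin{align*}
\X w&=Vw+\alpha^{-1/2}U^*w+\sqrt\gamma\,\ip vw\,s,\\
\X^\dagger g&=\alpha\X^*g=Tg+\alpha V^*g,\qquad\text{where}\quad Tg=\sqrt\alpha\,Ug+\alpha\sqrt\gamma\,\ip sg\,v .
\end{align*}
For a closed subspace $E\subset\cG$, independence gives
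\begin{equation}\label{eq:meas}
g\text{ is measurable with respect to }\sigma(s,y,VE)\ \Longrightarrow\ V^*g\in E .
\end{equation}
For $g=F(s,y,Vw_1,\dots,Vw_k)$ with $F$ Lipschitz, Stein's lemma gives $V^*g=\sum_j\E[\partial F/\partial(Vw_j)]\,w_j$.

Let $\Pi g=g$ for a preset bias and $\Pi g=g-\E g$ for a learned bias. Thus $\|\Pi s\|^2=\nu$.

\subsection{State evolution}
A \emph{program} is a fixed finite computation that starts from $\bm s,\bm y,\bm v$. It may apply Lipschitz functions coordinatewise in $\R^M$, form linear combinations in $\R^N$, and multiply by $\bm X$ or $\bm X^\top$. It can also be run in the limit model, with $s,y,v,\X,\X^\dagger$ in place of these objects.

\begin{lemma}\label{lem:se}
In probability, the empirical joint law of the $\R^M$-vectors of a program converges, with second moments, to the law of their counterparts in $\cH$. For its $\R^N$-vectors, $\bm w\cdot\bm w'/N\to\ip w{w'}$.
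\end{lemma}

\begin{proof}
We use state evolution \cite{BM} in the form of \cite[Theorem 2.10]{Yang}, with its extension there to unequal dimensions. Let $\bm Z$ be an $M\times N$ standard Gaussian matrix. Consider a fixed computation that starts from independent vectors with i.i.d.\ Gaussian coordinates, and uses polynomially bounded coordinatewise maps and products with $\bm Z/\sqrt N$ and $\bm Z^\top/\sqrt N$. The theorem states that empirical averages of polynomially bounded functions of the coordinates converge almost surely. The limits are computed by the substitutions
\[
\frac{\bm Z\bm w}{\sqrt N}\mapsto\xi_w+\sum_g\E\Big[\frac{\partial w}{\partial\xi'_g}\Big]g,\qquad
\frac{\bm Z^\top\bm g}{\sqrt N}\mapsto\xi'_g+\alpha\sum_w\E\Big[\frac{\partial g}{\partial\xi_w}\Big]w .
\]
The sums run over earlier products. The centered Gaussian families $\xi$ and $\xi'$ are independent of each other and of the initial variables, with $\E\xi_{w_1}\xi_{w_2}=\E w_1w_2$ and $\E\xi'_{g_1}\xi'_{g_2}=\alpha\E g_1g_2$.

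The labels can be written as functions of Gaussian variables. In a program, every $w$ is a linear combination of $v$ and the $\xi'_g$, so only its inner products matter. Identify $\xi_w$ with $Vw$ and $\xi'_g$ with $\sqrt\alpha Ug$. The covariances agree, and the two sums become $\alpha^{-1/2}U^*w$ and $\alpha V^*g$.

Finally, $\bm X=\bm Z/\sqrt N+\sqrt\gamma\bm s\bm v^\top/N$. By induction, the scalars $\bm v\cdot\bm w/N$ and $\bm s\cdot\bm g/N$ converge to $\ip vw$ and $\alpha\ip sg$. Replacing them by their limits changes later vectors by $o(\sqrt N)$, because all operations are Lipschitz and $\|\bm X\|=O(1)$ with probability tending to one.
\end{proof}

In the limit model, a stage with labels $g\in\cH$ minimizes $\alpha\E[\Psi(u)-gu]+\lambda\|w\|^2/2$, where $u=\X w+B$. The minimizer is characterized by
\begin{equation}\label{eq:kkt}
\lambda w=\X^\dagger\big(g-\psi(u)\big),\qquad\text{together with }\E[g-\psi(u)]=0\text{ if }B\text{ is learned}.
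\end{equation}

\begin{lemma}\label{lem:erm}
Lemma~\ref{lem:se} also holds for the vectors $\bm u^t,\bm w^t$ of any schedule, and the biases converge. If the last limit $(w,B)$ has $w\neq0$, the test error converges to
\begin{equation}\label{eq:error}
\rho H\Big(\frac{\sqrt\gamma\ip vw+B}{\|w\|}\Big)+(1-\rho)H\Big(\frac{\sqrt\gamma\ip vw-B}{\|w\|}\Big).
\end{equation}
Moreover, the solution of \eqref{eq:kkt} is continuous under convergence of $g$ in $\cH$ and pointwise convergence of nondecreasing $1$-Lipschitz functions to $\psi$. In the logistic case with learned bias, this requires $|\E g|<1$.
\end{lemma}

\begin{proof}
We show by induction that the vectors of each stage are approximated to any accuracy by a program, both at finite $N$ and in the limit. For fixed $B$, the objective is $\lambda$-strongly convex with Lipschitz gradient. Gradient descent therefore converges to the minimizer $\bm w(B)$ at a rate independent of $N$. The minimizer is Lipschitz in $B$ and in the labels, in normalized norms. This settles the case of a preset bias.

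A learned bias is the zero of $D_N(B)=M^{-1}\sum_\mu(\psi(u_\mu(B))-y^t_\mu)$. This function is nondecreasing, being proportional to the derivative of the convex partial minimum over $\bm w$. It converges pointwise to its limit counterpart $D$, which is strictly increasing by strict convexity. Also, $D$ changes sign. In the linear case it is affine. In the logistic case $w(B)$ is bounded and $|\E g|<1$. Hence the zeros converge.

The same two steps prove the continuity statement. Formula \eqref{eq:error} follows because a test pre-activation is Gaussian given its label.
\end{proof}

\section{The lower bound}\label{app:lower}

We construct a subspace $G_\infty\subset\cG$ that contains the weights of every schedule. Let $\cF_0$ be the trivial $\sigma$-field, let $G_{-1}=\{0\}$, and define
\[
\Gamma_k=\Pi\big(L^2(\cF_k)+\R y\big),\qquad G_k=T\Gamma_k,\qquad \cF_{k+1}=\cF_k\vee\sigma(\X w:w\in G_k).
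\]
Since $\|Tg\|^2=\alpha(\|g\|^2+\tau\ip sg^2)$, these subspaces are closed. Let $\cF_\infty=\bigvee_k\cF_k$, and let $\Gamma_\infty$ and $G_\infty$ be the closures of the increasing unions.

\begin{lemma}\label{lem:channel}
For every $k$, the following hold.
\begin{enumerate}
\item[(a)] $\cF_k\subset\sigma(s,y,VG_{k-1})$. The posterior of $(s,y)$ given $\cF_k$ is that of the channel \eqref{eq:channel} with matrix $S_k$.
\item[(b)] $R_k=\tau\|\bar s\|^2$, where $\bar s$ is the projection of $s$ on $\Gamma_k$. The maximum of $\ip vw^2/\|w\|^2$ on $G_k$ is $R_k/(1+R_k)$, attained at $T\bar s$.
\item[(c)] Writing $g\in\Gamma_k$ as $f+b(g)y$ with $f\in L^2(\cF_k)$, we have
\begin{equation}\label{eq:var}
(p,q)S_{k+1}(p,q)^\top=\frac1\alpha\,\sup_{g\in\Gamma_k}\frac{(p\tau\ip sg+q\,b(g))^2}{\|g\|^2+\tau\ip sg^2}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is trivial for $k=0$. Suppose it holds for $k$. The posterior has full support, so $e_{yy}>0$ and $b(g)$ is well defined. Let $\hat s,\hat y$ be the conditional means given $\cF_k$. Then
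\[
\Gamma_k=\Pi L^2(\cF_k)\oplus\R(y-\hat y),\qquad \bar s=\Pi\hat s+\zeta_k(y-\hat y),\qquad b(g)=\ip{g}{y-\hat y}/e_{yy}.
\]
Hence $\|\bar s\|^2=\nu-e_{ss}+\zeta_ke_{sy}$. For $w=Tg$ we have $\ip vw^2/\|w\|^2=\tau\ip sg^2/(\|g\|^2+\tau\ip sg^2)$, which is largest at $g=\bar s$. This proves (b).

For $g=f+by\in\Gamma_k$ and $w=Tg$, we have $\X w=f+O(w)$, where
\begin{equation}\label{eq:O}
O(w)=Vw+\sqrt\gamma\ip vw\,s+b\,y .
\end{equation}
The variable $O(w)$ does not depend on $k$. By induction, $\cF_{k+1}=\sigma(O(w):w\in G_k)$, which is contained in $\sigma(s,y,VG_k)$.

Let $w_s,w_y\in G_k$ represent the linear functionals $w\mapsto\sqrt\gamma\ip vw$ and $w\mapsto b$. For $w$ orthogonal to both, $O(w)$ is independent of $(s,y,O(w_s),O(w_y))$. So the posterior given $\cF_{k+1}$ is that of the channel \eqref{eq:channel} whose matrix is the Gram matrix of $w_s,w_y$. The quadratic form of this Gram matrix is the right side of \eqref{eq:var}.

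It remains to identify this matrix with $S_{k+1}$. Put $d=p\tau\bar s+q(y-\hat y)/e_{yy}$. By the Sherman--Morrison formula, the supremum in \eqref{eq:var} equals
\[
\|d\|^2-\frac{\tau\ip d{\bar s}^2}{1+R_k}=p^2\tau R_k+2pq\tau\zeta_k+\frac{q^2}{e_{yy}}-\frac{\tau(pR_k+q\zeta_k)^2}{1+R_k}.
\]
After division by $\alpha$, this is the quadratic form of $S_{k+1}$ in \eqref{eq:rec}.
\end{proof}

The spaces $\Gamma_k$ increase, so $R_k$ is nondecreasing and $S_k$ is nondecreasing in the Loewner order. Also $0<R_0\le R_k\le\tau$.

\begin{lemma}\label{lem:inv}
In every schedule, $w^t\in G_\infty$ and $u^t\in L^2(\cF_\infty)$ for all $t$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:channel}(a) and \eqref{eq:meas}, $V^*\Gamma_k\subset G_{k-1}$. Hence $\X^\dagger\Gamma_\infty\subset G_\infty$. By definition, $\X G_\infty\subset L^2(\cF_\infty)$.

By induction, the labels $g$ of stage $t$ lie in $L^2(\cF_\infty)+\R y$. Write $u^t=\Pi\X w^t+B'$ with $B'$ constant. By \eqref{eq:kkt}, $w^t$ is the zero of
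\[
w\mapsto\lambda w-\X^\dagger\Pi\big(g-\psi(\Pi\X w+B')\big).
\]
This map is the Lipschitz gradient of a strongly convex function, and it sends $G_\infty$ into itself. Gradient descent from $0$ stays in $G_\infty$ and converges to $w^t$.
\end{proof}

Lemmas~\ref{lem:channel}(b) and~\ref{lem:inv} bound the squared cosine of every student by $R_\infty/(1+R_\infty)$. By \eqref{eq:error}, $\ESD\ge\err(R_\infty)$.

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
If $\cF_k^{\rm learned}\subset\cF_k^{\rm preset}$, then $\Gamma_k^{\rm learned}\oplus\R1\subset\Gamma_k^{\rm preset}$. The inclusion of $\sigma$-fields then passes to $k+1$, so it holds for all $k$. By Lemma~\ref{lem:channel}(b), $R_k^{\rm preset}\ge R_k^{\rm learned}+\tau(\E s)^2$. Let $k\to\infty$ and apply Theorem~\ref{thm:main}.
\end{proof}

\section{One teacher attains the bound}\label{app:one}

We show that one-teacher schedules approach every direction in $G_\infty$, with any bias. The steps are as follows.
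\begin{itemize}
\item We reduce both losses to one idealized chain (Subsection~\ref{sub:chain}).
\item We compute the response of a student to rapidly oscillating labels (Subsection~\ref{sub:osc}).
\item We use this response to store and read vectors (Subsection~\ref{sub:read}).
\item We rebuild the spaces $G_k$ from the stored vectors (Subsection~\ref{sub:end}).
\end{itemize}

\subsection{An idealized chain}\label{sub:chain}
Let $K=\Pi\X\X^\dagger\Pi$, a bounded nonnegative operator on $\cH$. Let $P$ be the projection on the closure of its range, and let $A_\lambda=K(K+\lambda)^{-1}$. Note that $\Pi P=P$ and $\X^\dagger\Pi P=\X^\dagger\Pi$. Let $\cA$ be the set of \emph{states} obtained from $Py$ by finitely many steps
\begin{equation}\label{eq:step}
a\longmapsto(K+\lambda)^{-1}P\varphi(Ka),\qquad \lambda>0,\quad\varphi:\R\to\R\text{ Lipschitz}.
\end{equation}
A state $a$ represents the weights $\X^\dagger a$, whose pre-activation is $Ka$ up to a constant.

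\begin{lemma}\label{lem:real}
Let $a\in\cA$. For either loss, there are one-teacher schedules and numbers $\varepsilon_n>0$ whose last weights satisfy $w_n/\varepsilon_n\to\X^\dagger a$. If $a$ results from at least one step, we can also make $B_n/\varepsilon_n$ converge to any prescribed $b$.
\end{lemma}

\begin{proof}
At stage $0$, take $\lambda\to\infty$, with $B=0$ if the bias is preset. Then $w\to0$, and \eqref{eq:kkt} gives $\lambda w\to\X^\dagger\Pi y=\X^\dagger Py$.

Suppose the claim holds for $a$, and put $g=\varphi(Ka)$. The variable $\Pi\X w_n/\varepsilon_n$ is a deterministic affine function of the teacher's pre-activation, and it tends to $Ka$. So, for any constant $c$, bounded Lipschitz functions of that pre-activation approximate $g+c$ in $\cH$.

A linear stage with labels $g+c$ returns the weights $\X^\dagger(K+\lambda)^{-1}Pg$, provided that we take $B=c$ when the bias is preset. Under either convention, $c$ can be chosen to make the bias equal to $b$.

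For the logistic loss, multiply the bounded labels and any preset bias by a small $\varepsilon$. Then $(w,B)/\varepsilon$ solves \eqref{eq:kkt} with $\psi$ replaced by $x\mapsto\tanh(\varepsilon x)/\varepsilon$. As $\varepsilon\to0$, it converges to the linear solution by Lemma~\ref{lem:erm}.
\end{proof}

\begin{lemma}\label{lem:cyl}
For $a\in\cA$, the variable $Ka$ is measurable with respect to $\sigma(s,y,VE)$ for some finite-dimensional $E\subset\cG$.
\end{lemma}

\begin{proof}
Let $a^0=Py,a^1,\dots$ be the chain leading to $a$. Its labels are $g^0=y$ and $g^t=\varphi_t(Ka^{t-1})$. Let $\mathcal S_t=\operatorname{span}(1,s,g^0,\dots,g^t)$. Let $\cM_t$ be the smallest closed subspace of $\cG$ that contains $v$ and $U\mathcal S_t$ and is invariant under $UV$. The space $\cL_t=\mathcal S_t+V\cM_t$ is closed, and $\cM_t=\R v+U\cL_t$. Hence $\X\cM_t\subset\cL_t$.

Suppose that $g^0,\dots,g^t$ are functions of $s,y,Vw_0,\dots,Vw_{t-1}$, with all $w_j\in\cM_t$. Then $V^*\cL_t\subset\cM_t$ by \eqref{eq:meas}, and so $\X^\dagger\cL_t\subset\cM_t$. Thus $K$ preserves $\cL_t$. The variable $Ka^t$ equals $Kg^0$ or $A_\lambda g^t$, so it lies in $\cL_t$. It is therefore an element of $\mathcal S_t$ plus $Vw_t$ for a single $w_t\in\cM_t$. This closes the induction.
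\end{proof}

\subsection{Oscillating labels}\label{sub:osc}
We write $\rightharpoonup$ for weak convergence in the complexification of $\cH$, and $f_n\approx f'_n$ when $\|f_n-f_n'\|\to0$.

\begin{lemma}\label{lem:carrier}
There is a $c_0>0$, depending only on the model, with the following property. For $a\in\cA$ and $u=Ka$, there are $\omega_n\to\infty$ such that $h_n=-\sin(\omega_nu)$ satisfies:
\begin{enumerate}
\item[(a)] $A_{\lambda_n}h_n\approx Ph_n$ for every positive sequence $\lambda_n\to0$;
\item[(b)] for $Q\in\{P,K\}$, $\exp(i\omega_nu+iQh_n)\rightharpoonup c_Q(u)$, for a Borel function $c_Q:\R\to[c_0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Choice of frequencies.} Let $x_1,x_2,\dots$ be the atoms of the law of $u$, and let $\Lambda$ be the event that $u$ equals one of them. Let $(f_l)$ be dense in $\cH$. For an integer $j\ne0$, the function $\omega\mapsto\E[f_l1_{\Lambda^c}e^{ij\omega u}]$ is the Fourier transform of an atomless finite measure. By Wiener's theorem, it is at most $1/n$ in modulus on a set of density one. The set of $\omega$ with $|e^{i\omega x_l}-1|\le1/n$ for all $l\le n$ has positive lower density, by almost periodicity. Choose $\omega_n\ge n$ to satisfy all these conditions for $l,|j|\le n$. Approximation by trigonometric polynomials then gives, for every continuous $2\pi$-periodic $\Theta$,
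\begin{equation}\label{eq:periodic}
\Theta(\omega_nu)\rightharpoonup\Theta(0)\,1_\Lambda+\Big(\frac1{2\pi}\int_0^{2\pi}\Theta\Big)1_{\Lambda^c}.
\end{equation}
In particular, $h_n\rightharpoonup0$. By Lemma~\ref{lem:cyl} and \eqref{eq:meas}, the vectors $V^*h_n$ lie in a fixed finite-dimensional space $E$. Hence $V^*h_n\to0$ in norm.

\emph{Action of $K$.} The operator $K$ differs by a finite-rank operator from
\[
(\sqrt\alpha V+U^*)(\sqrt\alpha V^*+U)=I+\alpha VV^*+\sqrt\alpha\,(VU+U^*V^*).
\]
For each $j\ge0$, the sequence $h_n^j=(VU)^jh_n$ tends weakly to zero, and finite-rank operators send it to zero in norm. Therefore
\[
Kh^0_n\approx h_n^0+\sqrt\alpha\,h_n^1,\qquad Kh_n^j\approx\sqrt\alpha\,h_n^{j-1}+(1+\alpha)h_n^j+\sqrt\alpha\,h_n^{j+1}\quad(j\ge1).
\]
The $h_n^j$ have equal norms. They are asymptotically orthogonal because $V^*h_n\to0$, and they lie in the range of $V$ for $j\geq1$. The coefficients above form the Jacobi matrix of the Marchenko--Pastur law $\pi$, which has mean $1$ and an atom of mass $(1-1/\alpha)_+$ at zero. For polynomials $f$, and hence for continuous $f$, we obtain
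\begin{equation}\label{eq:mp}
(I-VV^*)f(K)h_n\approx\Big(\int f\,d\pi\Big)h_n,\qquad \ip{h_n}{f(K)h_n}-\|h_n\|^2\int f\,d\pi\to0 .
\end{equation}

Next we claim that
\begin{equation}\label{eq:small}
\lim_{\varepsilon\to0}\limsup_n\|1_{(0,\varepsilon)}(K)h_n\|=0 .
\end{equation}
For $\alpha\le1$ this follows from \eqref{eq:mp}, since $\pi$ has no atom at zero. For $\alpha>1$, the operator $\sqrt\alpha V+U^*$ is bounded below by $\sqrt\alpha-1$. Its finite-rank perturbation $\sqrt\alpha\,\Pi\X$ thus has closed range. So $K$ has no spectrum in $(0,\varepsilon)$ for small $\varepsilon$, and \eqref{eq:small} holds again.

Since $P-A_\lambda=\lambda(K+\lambda)^{-1}P$, part (a) follows from \eqref{eq:small}. Using $f(x)=\min(1,x/\varepsilon)$, we also see that the first relation in \eqref{eq:mp} extends to $f=1_{(0,\infty)}$. Thus
\[
Qh_n\approx p\,h_n+Vr_n,\qquad r_n=V^*Qh_n\rightharpoonup0,
\]
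where $p=1$ for $Q=K$ and $p=\min(1,1/\alpha)$ for $Q=P$. Pass to a subsequence along which $\|r_n\|\to r\le\|Q\|$, for both choices of $Q$.

\emph{The weak limit.} Let $f$ be bounded and measurable with respect to $\sigma(s,y,VE')$, where $E'\supset E$ is finite-dimensional. Such variables are dense. The component of $r_n$ in $E'$ tends to zero. The rest of $Vr_n$ is Gaussian and independent of $(f,u)$. Therefore
\[
\E\big[f\,e^{i\omega_nu+iQh_n}\big]=e^{-r^2/2}\,\E[f\,\Theta(\omega_nu)]+o(1),\qquad\Theta(x)=e^{i(x-p\sin x)} .
\]
We have $\Theta(0)=1$, and the mean of $\Theta$ is the Bessel value $J_1(p)$, which lies in $(0,1)$ for $0<p\le1$. By \eqref{eq:periodic}, the weak limit is $e^{-r^2/2}(1_\Lambda+J_1(p)1_{\Lambda^c})$. This proves (b).
\end{proof}

\subsection{Storing and reading}\label{sub:read}
Call a continuous map $F:\cH\to\cH$ \emph{readable} if, for every $a\in\cA$ and $\delta>0$, there are $a'\in\cA$ and a Lipschitz $\varphi$ with
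\[
\|a'-a\|<\delta,\qquad\|\varphi(Ka')-F(a)\|<\delta .
\]
The map $a\mapsto Ka$ is readable. We need two further observations.

\begin{enumerate}
\item[(R1)] \emph{A Lipschitz function of finitely many readable maps is readable.} Read $F_1$ at $a$, obtaining $a_1$ and $\varphi_1$. Then read $F_2$ at $a_1$, obtaining $a_2$ so close to $a_1$ that $\varphi_1(Ka_2)$ is still close to $F_1(a)$. By continuity, $F_2(a_1)$ is close to $F_2(a)$. Continuing in this way, all the maps are read from one state.
\item[(R2)] \emph{If $F$ is readable and $a\in\cA$, then $PF(a)$ lies in the closure of $\cA$.} Apply \eqref{eq:step} at $a'$ with the map $\lambda\varphi$, and let $\lambda\to\infty$.
\end{enumerate}

The next lemma turns noisy phase measurements into an accurate reading. The averaging argument is that of the Banach--Saks theorem.

\begin{lemma}\label{lem:write}
Let $F:\cH\to\cH$ be continuous and let $Q\in\{P,K\}$. Suppose that for every $a\in\cA$ and $z>0$ there are $a_n\in\cA$ with $a_n\to a$ and
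\begin{equation}\label{eq:write}
\omega_nKa_n\approx\omega_nKa+Qh_n+zF(a),
\end{equation}
where $\omega_n,h_n$ are given by Lemma~\ref{lem:carrier} at $a$. Then $F$ is readable.
\end{lemma}

\begin{proof}
Fix $a$, $\delta$, $z$ and an integer $L$. Put $f=e^{izF(a)}$ and $C=1+1/c_0$. Let $\mathcal B$ be an open ball around $a$, of radius at most $\delta$, on which $\|e^{izF(\cdot)}-f\|<1/(2LC)$. We construct states $a^{(0)}=a,a^{(1)},\dots,a^{(L)}$ in $\mathcal B$ and complex Lipschitz functions $\varphi_j$ with $|\varphi_j|\le1/c_0$, such that
\[
\Sigma_j=\sum_{l=1}^j\big(\varphi_l(Ka^{(j)})-f\big)\quad\text{satisfies}\quad\|\Sigma_j\|^2\le j(C^2+3).
\]

Apply the hypothesis at $a^{(j)}$, and let $u=Ka^{(j)}$. Choose a Lipschitz $\chi:\R\to[1,1/c_0]$ with $\|\chi(u)c_Q(u)-1\|<1/(2LC)$. Try $a^{(j+1)}=a_n$ and $\varphi_{j+1}(x)=\chi(x)e^{i\omega_nx}$. As $n\to\infty$, the sum of the first $j$ terms of $\Sigma_{j+1}$ converges in norm to $\Sigma_j$. The last term has norm at most $C$. By \eqref{eq:write} and Lemma~\ref{lem:carrier}(b), it converges weakly to
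\[
\chi(u)c_Q(u)e^{izF(a^{(j)})}-f,
\]
which has norm at most $1/(LC)$. Since $\|\Sigma_j\|\le LC$, we get $\limsup_n\|\Sigma_{j+1}\|^2\le\|\Sigma_j\|^2+2+C^2$. Any large $n$ completes the step.

Now put $\varphi=(Lz)^{-1}\operatorname{Im}\sum_{l\le L}\varphi_l$. Then
\[
\big\|\varphi(Ka^{(L)})-z^{-1}\sin(zF(a))\big\|\le z^{-1}\sqrt{(C^2+3)/L}.
\]
As $z\to0$, $z^{-1}\sin(zF(a))\to F(a)$ in $\cH$. Choose $z$ small and then $L$ large.
\end{proof}

\begin{lemma}\label{lem:closure}
The identity map is readable. If $F$ is readable, then so is $KF$.
\end{lemma}

\begin{proof}
Let $a\in\cA$, $u=Ka$ and $z>0$. Apply \eqref{eq:step} with $\varphi(x)=x-\omega_n^{-1}\sin(\omega_nx)$ and $\lambda_n=z/\omega_n$. The new state is
\[
a_n=A_{\lambda_n}a+z^{-1}(P-A_{\lambda_n})h_n .
\]
It converges to $Pa=a$ by Lemma~\ref{lem:carrier}(a). Since $A_\lambda u=u-\lambda A_\lambda a$, we also have
\[
\omega_nKa_n=\omega_nu-zA_{\lambda_n}a+A_{\lambda_n}h_n\approx\omega_nu+Ph_n-za .
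\]
By Lemma~\ref{lem:write}, $a\mapsto-a$ is readable, and hence so is the identity.

Now let $F$ be readable. For each $n$, the map
\[
a'\mapsto a'+\omega_n^{-1}\big(zF(a')-\sin(\omega_nKa')\big)
\]
is readable by (R1). By (R2) at $a$, there is an $a_n\in\cA$ within $\omega_n^{-2}$ of $a+\omega_n^{-1}P(h_n+zF(a))$. Then $a_n\to a$ and $\omega_nKa_n\approx\omega_nu+Kh_n+zKF(a)$. Lemma~\ref{lem:write} applies with $Q=K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sub:end}
Let $\cR$ be the closure of $\{F(Py):F\text{ readable}\}$. By (R1), it is a closed subspace of $\cH$ that is stable under Lipschitz functions of finitely many variables. Hence it is the $L^2$ space of the $\sigma$-field it generates. By Lemma~\ref{lem:closure}, $Py\in\cR$ and $K\cR\subset\cR$.

Let $\cM$ be the closure of $\X^\dagger\Pi\cR$. It contains $\X^\dagger\Pi y=\X^\dagger\Pi Py$. Also $\X\cM\subset\cR$, because $\X\X^\dagger\Pi g$ and $Kg$ differ by a constant.

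Suppose that $L^2(\cF_k)\subset\cR$ and $G_{k-1}\subset\cM$, as is true for $k=0$. For $g\in\Gamma_k$, we then have $\X^\dagger g\in\cM$ and $V^*g\in G_{k-1}\subset\cM$. So $Tg=\X^\dagger g-\alpha V^*g\in\cM$. Thus $G_k\subset\cM$, and therefore $L^2(\cF_{k+1})\subset\cR$. By induction,
\begin{equation}\label{eq:all}
L^2(\cF_\infty)\subset\cR,\qquad G_\infty\subset\cM .
\end{equation}

By (R2), every element of $\cM$ is a limit of vectors $\X^\dagger a$, with $a\in\cA$ obtained by at least one step. By Lemma~\ref{lem:real}, one-teacher schedules therefore approach, up to a positive factor, any pair $(w,b)\in G_\infty\times\R$. Take the maximizer $w$ in Lemma~\ref{lem:channel}(b) and the best $b$ in \eqref{eq:error}. This gives $\ESD^{\rm one}\le\err(R_k)$ for every $k$. With Appendix~\ref{app:lower}, we conclude that
\[
\err(R_\infty)\le\ESD\le\ESD^{\rm one}\le\err(R_\infty).\qquad\square
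\]

\section{The phase transition}\label{app:phase}

In this appendix $\rho=1/2$, so $\nu=1$ under both conventions and $R_k\ge R_0=\tau\kappa^2$. Let $J_0=\operatorname{artanh}\kappa>0$, and let $Z$ be standard Gaussian.

\subsection{Scalar estimates}
The derivative of the minimum mean squared error is minus the expected squared posterior variance \cite{GWSV}. A change of measure therefore gives
\begin{equation}\label{eq:mmse}
\mmse_\theta(\sigma)=\frac{e^{-\sigma/2}}{\cosh J_0}\E\operatorname{sech}(J_0+\sqrt\sigma Z),\qquad
-\mmse'_\theta(\sigma)=\frac{e^{-\sigma/2}}{\cosh J_0}\E\operatorname{sech}^3(J_0+\sqrt\sigma Z).
\end{equation}
By Anderson's inequality, both expressions are largest at $J_0=0$, which corresponds to $\theta=1/2$. Write $q_\theta=1-\mmse_\theta$. The function $q_{1/2}$ is concave \cite[Lemma 6.1]{DAM} and vanishes at zero. Hence
\[
\sigma q_\theta'\le\sigma q'_{1/2}\le q_{1/2}\le q_\theta .
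\]
So $q_\theta(\sigma)/\sigma$ is nonincreasing, and $\Phi(R)/R$ is strictly decreasing. Since $\tau\kappa^2\le\Phi\le\tau$, the map $\Phi$ has a unique fixed point $R_{\rm B}$. It depends continuously on the parameters, and $\Phi(R)>R$ exactly when $R<R_{\rm B}$.

We also have
\[
\frac{\operatorname{sech}(J_0+x)+\operatorname{sech}(J_0-x)}2=\frac{\cosh J_0\cosh x}{\cosh^2J_0+\sinh^2x}\ge\frac{\operatorname{sech}x}{\cosh J_0}\ge\frac{e^{-x^2/2}}{\cosh J_0}.
\]
Since $\operatorname{sech}^2J_0=4\theta(1-\theta)$, it follows from \eqref{eq:mmse} that
\begin{equation}\label{eq:bounds}
4\theta(1-\theta)\frac{e^{-\sigma/2}}{\sqrt{1+\sigma}}\le\mmse_\theta(\sigma)\le e^{-\sigma/2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:phase}(a)}
Put $q_s=R_{\rm B}/\tau$ and $q_v=R_{\rm B}/(1+R_{\rm B})$.

\emph{An estimator that uses the labels.} We use the AMP iteration of \cite{JDEM}. In the limit model, let $m_0=\kappa y$ and $w_k=Tm_k$. The variable $O_k=\X w_k-m_k$ equals $Vw_k+\sqrt\gamma\ip v{w_k}s$. Put
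\[
m_{k+1}=\E[s\mid O_k,y]=\tanh(J_0y+c_kO_k),
\]
where $c_k$ is a constant. Since $V^*m_{k+1}$ is a multiple of $w_k$, this is a program that uses only $\bm X$ and $\bm y$. The numbers $\tau\|m_k\|^2$ are the iterates of $\Phi$ from $\Phi(0)$, so they increase to $R_{\rm B}$.

Let $\bm m$ and $\hat{\bm v}$ be the finite-$N$ versions of $m_k$ and of the projection of $v$ on $w_k$. In this proof, $o(1)$ refers to $N\to\infty$ followed by $k\to\infty$. By Lemma~\ref{lem:se},
\[
\frac{\|\hat{\bm v}\|^2}N,\ \frac{\hat{\bm v}\cdot\bm v}N=q_v+o(1),\qquad \frac{\bm y\cdot\bm m}M=\kappa+o(1),\qquad
\frac{\E\|\bm s\bm v^\top-\bm m\hat{\bm v}^\top\|_F^2}{MN}=1-q_sq_v+o(1).
\]
Uniform integrability holds because the normalized norms are bounded by polynomials in $\|\bm X\|$ and $\|\bm v\|/\sqrt N$.

\emph{Its optimality.} Multiply the $\mu$-th input by $y_\mu/\sqrt\Delta$. The resulting array is independent of $\bm y$ and has entries $\sqrt{\gamma/N}\,v_i\,(y_\mu s_\mu)$ plus standard Gaussian noise. For this model, \cite[Proposition 2]{Mio} states the following. If the system
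\[
q_v=\tau q_s/(1+\tau q_s),\qquad q_s=q_\theta(\gamma q_v)
\]
has a unique solution, then the normalized minimum mean squared error $\operatorname{mse}_N(\gamma)$ for the rank-one matrix tends to $1-q_sq_v$. We have shown uniqueness for every $\gamma$.

Let $\mathcal D=(\bm X,\bm y)$. Draw $\bm v'$ independently from the posterior of $\bm v$ given $\mathcal D$, and let $\xi\in\{\pm1\}$ be the sign of $(\bm v-\hat{\bm v})\cdot\bm v'$. Let $\operatorname{mse}'_N$ be the normalized minimum mean squared error for $\bm s\bm v^\top$ given $\mathcal D'=(\mathcal D,\bm v',\xi)$. Let $\bm Y$ be $\sqrt{\varepsilon/N}\,\bm s\bm v^\top$ plus fresh standard Gaussian noise. The vector $\bm v'$ adds no information to $\mathcal D$, and $\xi$ adds at most one bit. The I-MMSE identity \cite{GSV} therefore gives
\[
\frac M2\int_\gamma^{\gamma+\varepsilon}\operatorname{mse}_N=I(\bm s\bm v^\top;\bm Y\mid\mathcal D)\le I(\bm s\bm v^\top;\bm Y\mid\mathcal D')+\log2\le\frac{M\varepsilon}2\operatorname{mse}'_N+\log 2 .
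\]
Letting $N\to\infty$ and then $\varepsilon\to0$ yields $\liminf\operatorname{mse}'_N\ge1-q_sq_v$.

By Pythagoras, $\E[\bm s\bm v^\top\mid\mathcal D']$ and $\bm m\hat{\bm v}^\top$ differ by $o(1)$ in normalized mean square. Multiply on the left by $\bm y^\top/M$ and use $\bm y\cdot\bm s/M\to\kappa>0$. This shows that $\E\|\E[\bm v\mid\mathcal D']-\hat{\bm v}\|^2/N=o(1)$. Hence
\[
\E|(\bm v-\hat{\bm v})\cdot\bm v'|/N=\E\big[\xi\,\bm v'\cdot(\E[\bm v\mid\mathcal D']-\hat{\bm v})\big]/N=o(1).
\]
The pairs $(\bm v',\hat{\bm v})$ and $(\bm v,\hat{\bm v})$ have the same law. So $\bm v\cdot\bm v'/N=q_v+o(1)$ in probability.

Given $\mathcal D$ and its label $s$, a test input divided by $\sqrt\Delta$ follows the posterior mixture of the laws $\mathcal N(s\sqrt{\gamma/N}\bm v,I)$. We may restrict the posterior to $\|\bm v\|^2\le2N$, which has mass $1-o(1)$. Compare this mixture with $\mathcal N(s\sqrt{\gamma/N}\hat{\bm v},I)$. The squared $L^2$ distance between their densities relative to $\mathcal N(0,I)$ is
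\[
\E\big[e^{\gamma\bm v\cdot\bm v'/N}-2e^{\gamma\bm v\cdot\hat{\bm v}/N}+e^{\gamma\|\hat{\bm v}\|^2/N}\ \big|\ \mathcal D\big]=o(1).
\]
Their total variation distance is thus $o(1)$. It follows that $\EB=H(\sqrt{\gamma q_v})=\err(R_{\rm B})$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:phase}(b)}
By martingale convergence, $e_{yy}(S_k)\to0$ if and only if $y\in L^2(\cF_\infty)$. If SD reconstructs the labels, this holds by Lemma~\ref{lem:inv}. Conversely, it implies $y\in\cR$ by \eqref{eq:all}. Then $y$ can be read from a state to any accuracy, and Lemma~\ref{lem:real} shows that SD reconstructs the labels.

Given $y$, the channel $S_{k+1}$ is a scalar channel for $s$ with signal-to-noise ratio $(S_{k+1})_{ss}=\gamma R_k/(1+R_k)$. Hence
\[
\tau\big\|\E[s\mid\cF_{k+1},y]\big\|^2=\Phi(R_k).
\]
If $y\in L^2(\cF_\infty)$, the left side and $R_k$ both converge to $\tau\|\E[s\mid\cF_\infty]\|^2$. So $R_\infty=\Phi(R_\infty)$, and $\ESD=\EB$.

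Otherwise $e_{yy}(S_k)$ stays bounded away from zero. The matrices $S_k$ are then bounded and increase to a fixed point $S$ of \eqref{eq:rec}. In the channel $S$, the posterior of $(s,y)$ is proportional to $\exp(O_ss+O_yy+Jsy)$, where $J=J_0-S_{sy}$.

We have $J\ne0$. Indeed, if $J=0$, the two labels are conditionally independent. Then $e_{sy}=0$, so $S_{sy}=0$ by \eqref{eq:rec}, and $J=J_0>0$, a contradiction.

Now $\E[s\mid O,y]=\tanh(O_s+Jy)$. Its coefficient of $y$ is $\frac12[\tanh(O_s+J)-\tanh(O_s-J)]$. This is not constant, because $J\neq0$ and $S_{ss}>0$. So the conditional mean does not lie in $L^2(\sigma(O))+\R y$, and the projection of $s$ on that space is strictly shorter. This says that $R_\infty<\Phi(R_\infty)$. Hence $R_\infty<R_{\rm B}$ and $\ESD>\EB$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:phase}(c), (d) and Proposition~\ref{prop:large}}
Say that \emph{recovery} holds if $e_k:=e_{yy}(S_k)\to0$.

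\emph{Recovery holds for $\alpha<2$.} We use Gardner's capacity formula \cite{Gar}, proved in \cite{ST}. For $\alpha<2$ there is an $\varepsilon>0$ such that, with probability tending to one, some unit vector has inner product at least $\varepsilon$ with each of $M$ independent standard Gaussian vectors in $\R^N$. Apply this to the projections of the $y_\mu\bm z_\mu$ on $\bm v^\perp$. We obtain $\bm w$ with $\|\bm w\|^2=N$ and $y_\mu(\bm X\bm w)_\mu\ge\varepsilon$ for all $\mu$.

Compare the logistic stage $0$ with a large multiple of this $\bm w$. It follows that $\E\log(1+e^{-2yu^0})\to0$ as $\lambda^0\to0$. Since $(y-\tanh u)^2\le4\log(1+e^{-2yu})$, Lemma~\ref{lem:inv} gives $y\in L^2(\cF_\infty)$.

\emph{Recovery fails for $\alpha\ge9/(16\theta(1-\theta))$.} Revealing $s$ shows that $e_k\ge\mmse_\theta((S_k)_{yy})$. By \eqref{eq:rec}, $(S_{k+1})_{yy}\le1/(\alpha e_k)$. By \eqref{eq:bounds},
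\[
\tfrac32\mmse_\theta(\tfrac32)\ge0.448\cdot4\theta(1-\theta)>\tfrac{16}9\theta(1-\theta)\ge1/\alpha .
\]
By induction, $(S_k)_{yy}\le3/2$ and $e_k\ge\mmse_\theta(3/2)$ for all $k$.

\emph{Recovery is an open condition in $(\alpha,\Delta)$.} For $\pm1$ variables, $|\operatorname{Cov}(s,y)|\le\operatorname{Var}(y)$, and this also holds conditionally. So $|\zeta_k|\le1$. For $S=S_{k+1}$, the statistic $O_y-(S_{sy}/S_{ss})O_s$ is a scalar channel for $y$ with signal-to-noise ratio
\[
S_{yy}-\frac{S_{sy}^2}{S_{ss}}=\frac1{\alpha e_k}-\frac{\gamma\zeta_k^2}{R_k}\ge\frac1\alpha\Big(\frac1{e_k}-\frac1{\kappa^2}\Big).
\]
By \eqref{eq:bounds}, $e_{k+1}\le\exp(-(e_k^{-1}-\kappa^{-2})/(2\alpha))$. Thus $e_{k+1}\le e_k/2$ once $e_k$ is below a level that is locally uniform in the parameters. Each $e_k$ is continuous in the parameters, so the recovery set is open.

\emph{Recovery is monotone at fixed $\tau$.} Suppose $S'\succeq S$. The channel $S$ can then be simulated from the channel $S'$ using independent noise. So $e_{yy}(S')\le e_{yy}(S)$, and the supremum in \eqref{eq:var} is at least as large for $S'$. Apart from the channel, this supremum depends only on $\tau$. By induction, every $S_k$ is nonincreasing in $\alpha$ at fixed $\tau$.

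These four facts show that, at fixed $\tau$, the recovery set is an interval $(0,\alpha_c)$ with the stated bounds. This proves (c).

For (d), fix $\Delta$ and let $\alpha_1$ be the smallest $\alpha$ at which recovery fails. It exists because the recovery set is open. By (b) and the continuity of $R_{\rm B}$,
\[
\lim_{\alpha\uparrow\alpha_1}\ESD(\alpha)=\EB(\alpha_1)<\ESD(\alpha_1).
\]

Finally, let $\alpha\to\infty$ at fixed $\Delta$. We have $R_k\ge\tau\kappa^2$, $|\zeta_k|\le1$ and $e_k\ge\mmse_\theta(3/2)$. Hence $\lim_kS_k\to\operatorname{diag}(\gamma,0)$. In this channel, $e_{ss}=\bar e$, $e_{sy}=\kappa\bar e$ and $e_{yy}=1-\kappa^2+\kappa^2\bar e$. Also $R_{\rm B}/\tau\to1-\mmse_\theta(\gamma)$. Substitution in \eqref{eq:rec} gives the limit in Proposition~\ref{prop:large}. It is less than $1$ by the projection argument in the proof of (b), with $J=J_0$. \hfill$\square$

\section{Hard labels}\label{app:hard}

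We prove Theorem~\ref{thm:hard}. The equality follows from Theorems~\ref{thm:main} and~\ref{thm:phase}, which also give $y\in L^2(\cF_\infty)$.

\emph{The optimal student.} Let $m=\E[s\mid\cF_\infty]$ and $w_*=Tm$. As in Lemma~\ref{lem:channel}(b), the projection of $v$ on $G_\infty$ is a positive multiple of $w_*$. By \eqref{eq:O}, $\cF_\infty$ is generated by $y$ and the variables $Vw+\sqrt\gamma\ip vws$ with $w\in G_\infty$. Hence, for a constant $c_1>0$,
\[
m=\tanh(J_0y+c_1O_*),\qquad O_*=Vw_*+\sqrt\gamma\ip v{w_*}s .
\]
By Stein's lemma, $V^*m$ is a positive multiple of $w_*$. Therefore, for a constant $c_2>0$,
\[
\X^\dagger m=c_2w_*,\qquad\X w_*=O_*+m .
\]
On the event $y=1$, both $\X w_*$ and $m$ are strictly increasing functions of the atomless variable $O_*$. So four independent copies of the pair $(\X w_*,m)$ are, with positive probability, strictly increasing in both coordinates.

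\emph{Hard-label students.} For $\alpha<1$, the operator $\X^\dagger$ is bounded below. Indeed, the component of $\X^\dagger g$ orthogonal to $v$ has norm at least $(\sqrt\alpha-\alpha)\|g\|$.

As $\beta\to\infty$, the last labels converge in $\cH$ to $g=\operatorname{sign}f\in L^2(\cF_\infty)$, which takes at most three values. We first dispose of three degenerate cases.
\begin{itemize}
\item The loss is logistic, the bias is learned and $|\E g|=1$. Then the bias diverges while the weights stay bounded, so the error tends to $1/2$.
\item The solution of \eqref{eq:kkt} for $g$ has $w=0$ and $B\ne0$. Then the error again tends to $1/2$.
\item The solution has $w=0$ and $B=0$. Then \eqref{eq:kkt} gives $g=0$. The labels and the weights vanish for every $\beta$, and such schedules are excluded.
\end{itemize}
In all other cases, Lemma~\ref{lem:erm} shows that the limiting error is that of a solution $(w,B)$ of \eqref{eq:kkt} for $g$, with $0\neq w\in G_\infty$.

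Suppose that a sequence $(w_n,B_n)$ of such solutions, with labels $g_n$ and penalties $\lambda_n$, has error tending to $\EB<1/2$. By \eqref{eq:error}, the cosine between $w_n$ and $v$ tends to its maximum on $G_\infty$. So $\tilde w_n=\|w_*\|\,w_n/\|w_n\|$ converges to $w_*$. Put
\[
\tilde m_n=\frac{c_2\|w_*\|}{\lambda_n\|w_n\|}\big(g_n-\psi(\X w_n+B_n)\big).
\]
By \eqref{eq:kkt}, $\X^\dagger\tilde m_n=c_2\tilde w_n\to\X^\dagger m$. Since $\X^\dagger$ is bounded below, $(\X\tilde w_n,\tilde m_n)\to(\X w_*,m)$ in $L^2$.

For each of the three values of $g_n$, the variable $\tilde m_n$ is a decreasing function of $\X\tilde w_n$. Among four independent copies of $(\X\tilde w_n,\tilde m_n)$, two share the value of $g_n$. The four copies are therefore almost surely not strictly increasing in both coordinates. Being strictly increasing is an open condition, so the portmanteau theorem gives it probability zero for $(\X w_*,m)$ as well. This contradicts the first paragraph. Hence $\mathcal E_{\rm Hard}>\EB$. \hfill$\square$

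\end{document}
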